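# Certifying Fairness Beyond the Training Data with the Fewest Reweightings

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many reweightings are needed to describe everything that a convex set of reweightings can do to the group statistics of a classifier. The statistics are ratios, so the attainable values form a set that need not be convex. We show that it nevertheless obeys the approximation law that Dudley, and Bronshtein and Ivanov, proved for convex bodies, with an additional factor for changes in the group proportions. Suppose that $D$ statistics are measured on $k$ groups, and that the mass of each group can change by a factor of at most $e^L$. Then
$$\Theta\Big(\min\{1+L,\,1/\varepsilon\}^{(k-1)/2}\;\varepsilon^{-(D-1)/2}\Big)$$
reweightings suffice for their mixtures to reproduce all attainable statistics within $\varepsilon$, and this many can be necessary. The same bound is tight for the number of linear inequalities in an outer approximation, and for the number of convex programs needed to find the two approximations. For two groups, Mandal, Deng, Jana, Wing and Hsu use $O((\varepsilon^{-1}\log(n/\varepsilon))^2)$ linear programs to audit demographic parity on $n$ examples. The fourth root of this number suffices to audit every Lipschitz function of the two acceptance rates at once.

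## 1 Introduction

A classifier that is fair on its training set can become unfair when the examples are reweighted. Mandal et al. [13] therefore require fairness for every weight vector in a set $\mathcal W$. Their learner relies on an auditor that searches $\mathcal W$ for a violation. The auditor guesses the group proportions on a grid and solves a linear program (LP) for each guess. With protected groups $\mathcal A$ and accuracy $\varepsilon$, it solves $O((\varepsilon^{-1}\log(n/\varepsilon))^{|\mathcal A|})$ LPs, and the answer concerns one notion of fairness.

The guessing addresses a real obstacle. As an example, take two reweightings of a dataset with two groups. The first has group proportions $(0.9,0.1)$ and acceptance rates $(0,0)$. The second has proportions $(0.1,0.9)$ and rates $(1,1)$. Both satisfy demographic parity exactly, but their average has rates $(0.1,0.9)$. Thus a segment of weights can produce a curve of rates. We call the set of attainable statistics the *rate region*, and ask how much its non-convexity costs.

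**Contributions:** Throughout, $k$ is the number of groups, $D$ is the total number of statistics, and $e^L$ bounds the factor by which a group's mass can change. We regard $D$ as fixed and write
$$\Lambda=\min\{1+L,\,1/\varepsilon\},\qquad N=\Lambda^{(k-1)/2}\,\varepsilon^{-(D-1)/2}.$$

- Every compact convex $\mathcal W$ lies between a polytope with $O(N)$ vertices and a polytope cut out by $O(N)$ additional inequalities, whose rate regions are within $\varepsilon$ of each other. Both are found by $O(N)$ convex programs that can be solved in parallel. These are LPs when $\mathcal W$ is a polytope (Theorem 1).
- All three counts are optimal on every non-degenerate dataset. The lower bound on programs allows arbitrary convex programs, chosen adaptively and at random (Theorem 3).

Changing proportions therefore cost a factor $\sqrt\Lambda$ for each group after the first. For bounded $L$, they do not change the exponent of $\varepsilon$ at all. For two protected groups we obtain the following.

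| Statistics to be described | $k$ | $D$ | Optimal count |
|---|---|---|---|
| Acceptance rates | 2 | 2 | $\Theta(\Lambda^{1/2}\varepsilon^{-1/2})$ |
| True and false positive rates | 4 | 4 | $\Theta(\Lambda^{3/2}\varepsilon^{-3/2})$ |
| Both confusion matrices | 2 | 6 | $\Theta(\Lambda^{1/2}\varepsilon^{-5/2})$ |

The grid in [13] goes down to group masses of order $\varepsilon/n$, which corresponds to $L=O(\log(n/\varepsilon))$. In the first two rows, the lower bound on programs already holds for auditing demographic parity (DP) and equalized odds (EO), respectively. It therefore settles how far the auditor of [13] can be improved for general $\mathcal W$.

**Related Work:** Later certificates of fairness under distribution shift [3, 8, 12] bound a chosen fairness measure under particular models of shift. In fractional programming, approximation schemes [5, 15] and branch-and-bound methods [10] optimize one prescribed objective. Square-root savings for a single non-convex objective go back at least to Vavasis [17]. We ask for the whole region, so that the objective can be chosen afterwards.

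The closest results are those of Dudley [7] and Bronshtein and Ivanov [2]. They approximate a convex body of unit diameter in $\mathbb R^d$ with $O(\varepsilon^{-(d-1)/2})$ facets or vertices. This covers our cases $k=1$ and $L=0$. In general, their theorems can be applied to the numerators and denominators jointly, which gives $e^{O(L)}\varepsilon^{-(D+k-2)/2}$. For $D=k$, the grid of Papadimitriou and Yannakakis [16] gives $O(\varepsilon^{-(k-1)})$ points on a Pareto front. These are the best earlier bounds we know for the rate region. When $D=k$ and $L$ is bounded, both are the square of ours. Refinements for Pareto sets either mix the objective values linearly [6] or assume that they form a convex set [4], and neither applies to ratios.

In terms of technique, our meta algorithm borrows the net on an enclosing sphere from [2, 7]. Its subroutine is a nonlinear version of Minty's parametrization of monotone sets [14], and its feasibility proof is the standard argument for variational inequalities [9]. With constant prices, the subroutine becomes a skew-symmetric game of the kind used to characterize Pareto efficiency in [1]. Our lower bound uses the principle behind hiding sets [11]: a convex set that contains two witnesses also contains their mixtures.

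## 2 Problem and Definitions

There are $n$ training examples and $k$ nonempty groups $S_1,\dots,S_k\subseteq[n]$. For the upper bound, the groups may overlap. Each $i\in S_j$ carries a vector $\phi_{ij}\in\mathbb R^{d_j}$ of Euclidean length $|\phi_{ij}|\le1$, where $d_j\ge1$. Let $D=\sum_jd_j$. For a weight $w\in\mathbb R^n_+$, define
$$\pi_j(w)=\frac n{|S_j|}\sum_{i\in S_j}w_i,\qquad u_j(w)=\frac n{|S_j|}\sum_{i\in S_j}w_i\phi_{ij},\qquad x_j(w)=\frac{u_j(w)}{\pi_j(w)}.$$
Here $\pi_j$ is the mass of group $j$ relative to its training mass, and $x_j$ lists the statistics of that group.

For DP, the $S_j$ are the protected groups and $\phi_{ij}$ is the prediction on example $i$. With two protected groups, the gap is $|x_1-x_2|$. For EO, each protected group is split by label, and the gap is $\frac12(|x_1-x_2|+|x_3-x_4|)$ as in [13]. A confusion matrix has $d_j=3$.

The set $\mathcal W$ is any nonempty compact convex subset of
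$$\Omega_L=\Big\{w\in\mathbb R_+^n:\ \sum_iw_i=1,\quad e^{-L}\le\pi_j(w)\le e^L\ \ \forall j\Big\}.$$
Every compact set of probability weights on which no group vanishes lies in some $\Omega_L$. We write $\mathcal W^*$ for the cone of linear forms that are nonnegative on $\mathcal W$. The rate region is $\mathcal R(\mathcal W)=\{x(w):w\in\mathcal W\}\subseteq\mathbb R^D$. Distances are measured by $\|x\|=\max_j|x_j|$, and $0<\varepsilon\le1$.

**Definition 1.** Pairs $(w^a,y^a)\in\mathcal W\times\mathcal W^*$, indexed by $a$, form an *$\varepsilon$-summary* if the sets
$$\mathcal W_{\rm in}=\operatorname{conv}\{w^a\},\qquad \mathcal W_{\rm out}=\{w\in\Omega_L:\ y^a(w)\ge0\ \ \forall a\}$$
have the property that every point of $\mathcal R(\mathcal W_{\rm out})$ is within $\varepsilon$ of $\mathcal R(\mathcal W_{\rm in})$.

Since $\mathcal W_{\rm in}\subseteq\mathcal W\subseteq\mathcal W_{\rm out}$, every 1-Lipschitz measure of unfairness $\Phi$ satisfies
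$$\max_{\mathcal R(\mathcal W_{\rm in})}\Phi\ \le\ \max_{\mathcal R(\mathcal W)}\Phi\ \le\ \max_{\mathcal R(\mathcal W_{\rm in})}\Phi+\varepsilon. \tag{1}$$
The maximum on the left need not occur at a vertex. However, it depends only on the vectors $(u(w^a),\pi(w^a))\in\mathbb R^{D+k}$, so evaluating it requires no further access to $\mathcal W$ or to the data.

Like [13], we count optimization problems rather than bit operations. A *program over $\mathcal W$* minimizes a continuous convex function of $(w,y,m)$ over a compact convex set, subject also to $w\in\operatorname{cone}(\mathcal W)$ and $y\in\mathcal W^*$. The algorithm chooses the function, the set and the number of auxiliary variables $m$. It receives an arbitrary minimizer or a report of infeasibility, and has no other access to $\mathcal W$. The LPs in [13] are programs that do not use $y$. If $\mathcal W$ is given by linear inequalities, Farkas' lemma makes the condition $y\in\mathcal W^*$ linear as well.

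## 3 Design

We proceed from the top down. A meta algorithm replaces the $d_j$ statistics of each group by a single ratio, in $O(\varepsilon^{-(D-k)/2})$ different ways. A subroutine handles each resulting list of $k$ ratios. All proofs are in the appendix.

### 3.1 Meta Algorithm

Call $f=(f_1,\dots,f_k)$ *admissible* if each $f_j=\max_lf_{jl}$ is a maximum of finitely many linear forms, and $0\le f_j\le\pi_j$ on $\Omega_L$.

**Definition 2.** Pairs $(w^a,y^a)\in\mathcal W\times\mathcal W^*$ form an *$\varepsilon$-front* for $f$ if the following holds. For every $w^*\in\Omega_L$ with $y^a(w^*)\ge0$ for all $a$, some $w\in\operatorname{conv}\{w^a\}$ satisfies
$$\frac{f_j(w)}{\pi_j(w)}\le\frac{f_j(w^*)}{\pi_j(w^*)}+\varepsilon\qquad\forall j.$$

Set $\eta=\sqrt\varepsilon/4$, and let $V_j$ be an $\eta$-net of the unit sphere in $\mathbb R^{d_j}$ with $O(\eta^{-(d_j-1)})$ points. For $v\in V_j$, define
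$$\rho_v(x)=\max_{v'\in V_j}\langle v',2v-x\rangle .$$
This is a piecewise linear approximation of the distance from $x$ to $2v$.

> **Algorithm 1: Meta Algorithm**
>
> For each $(v_1,\dots,v_k)\in V_1\times\dots\times V_k$:
> 1. Set $f_j(w)=\frac13\pi_j(w)\rho_{v_j}(x_j(w))=\frac13\max_{v'\in V_j}\langle v',2v_j\pi_j(w)-u_j(w)\rangle$.
> 2. Compute an $(\varepsilon/6)$-front for $f$ with Algorithm 2.
>
> **Output:** all the pairs found.

The next lemma says that keeping one of these distances small controls movement in any prescribed direction.

**Lemma 1.** For all $x^*,e$ in the unit ball of $\mathbb R^{d_j}$, there is $v\in V_j$ such that every $x$ in the unit ball with $\rho_v(x)\le\rho_v(x^*)+\varepsilon/2$ satisfies $\langle e,x^*-x\rangle\le\varepsilon$.

**Theorem 1.** Algorithm 1 returns an $\varepsilon$-summary of size $O(N)$, using $O(N)$ programs over $\mathcal W$ that are fixed in advance. The constants depend only on $D$.

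### 3.2 Approximate Front

We give each group a price $b_j\ge0$ and look for a weight that no other weight improves upon at these prices. The price is not a constant. It rises with the group's own ratio $\xi_j$, roughly as $b_j=\psi(\xi_j-a_j)$, where
$$\psi(t)=\max\{e^{Mt}-1,\,0\},\qquad M=1+L.$$
One offset $a_j$ thus serves a whole curve of pairs $(\xi_j,b_j)$. Because the curve is monotone, rounding the offset by $\gamma$ causes a loss of only $O(\min\{M\gamma^2,\gamma\})$. Only relative prices matter, so the offsets range over a set of dimension $k-1$.

Let $\gamma=1/\lceil6\sqrt{\Lambda/\varepsilon}\rceil$ and $R=k+4$. Define
$$A=\{a\in(\gamma\mathbb Z\cap[-R,1])^k:\ \min_ja_j=-R\},$$
$$\Gamma(t)=\{(\xi,\ \psi(\xi-t-i\gamma)):\ \xi\in\gamma\mathbb Z\cap[0,1],\ i\in\{0,1,2\}\}.$$
To obtain linear constraints, we let the mass of group $j$ spread over the finite set $\Gamma(a_j)$.

> **Algorithm 2: Approximate Front**
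>
> For each $a\in A$, find $w\in\mathcal W$, $y\in\mathcal W^*$, masses $m_j(\xi,b)\ge0$ on $\Gamma(a_j)$, and multipliers $\nu_{jl}\ge0$ such that, for all $j$,
> $$\sum_{\xi,b}m_j(\xi,b)=\pi_j(w),\qquad \sum_{\xi,b}m_j(\xi,b)\,\xi\ge f_j(w),\qquad \sum_{\xi,b}m_j(\xi,b)\,b=\sum_l\nu_{jl}, \tag{2}$$
> and, as an identity between linear forms,
> $$y=\sum_j\Big(\sum_l\nu_{jl}f_{jl}-\sum_{\xi,b}m_j(\xi,b)\,b\,\xi\;\pi_j\Big). \tag{3}$$
>
> **Output:** one solution $(w^a,y^a)=(w,y)$ for each $a$.

Apart from membership in $\mathcal W$ and $\mathcal W^*$, these are finitely many linear constraints.

**Lemma 2.** For admissible $f$, every program in Algorithm 2 is feasible.

**Theorem 2.** For admissible $f$, Algorithm 2 returns an $\varepsilon$-front using $O((\Lambda/\varepsilon)^{(k-1)/2})$ programs.

## 4 Lower Bound

Let $\bar x$ denote the statistics under the uniform weight. Call the data *$r$-nondegenerate*, for $r>0$, if the groups partition $[n]$ and each $\operatorname{conv}\{\phi_{ij}:i\in S_j\}$ contains the ball of radius $r$ around $\bar x_j$. For DP and EO, this holds for some $r$ whenever the classifier is non-constant on every $S_j$. For confusion matrices, it holds whenever all four outcomes occur in every group.

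**Theorem 3.** Fix any $r$-nondegenerate data, any $L\ge0$, and $\varepsilon\le r/(384k)$. Each statement below holds for compact convex sets $\mathcal W\subseteq\Omega_L$ that contain the uniform weight, with constants depending only on $D$ and $r$.

1. For some $\mathcal W$, every polytope $\mathcal W'\subseteq\mathcal W$ whose rate region is within Hausdorff distance $\varepsilon$ of $\mathcal R(\mathcal W)$ has $\Omega(N)$ vertices.
2. For some $\mathcal W$, it takes $\Omega(N)$ linear inequalities to cut out of $\Omega_L$ a set $\mathcal W'\supseteq\mathcal W$ whose rate region is within Hausdorff distance $\varepsilon$ of $\mathcal R(\mathcal W)$.
3. Every adaptive randomized algorithm that finds an $\varepsilon$-summary with probability at least $2/3$ uses $\Omega(N)$ programs in the worst case.

For two protected groups and $L\ge1$, statement 3 already holds for estimating within $\varepsilon$ the largest DP gap ($k=D=2$) or the largest EO gap ($k=D=4$).

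**Construction:** Suppose $L\ge1$; the appendix treats $L<1$. We build many equally unfair reweightings, which we call witnesses. In each one, a group is heavier when its statistics are less extreme. When witnesses are mixed, each group is therefore pulled toward its milder statistics. Set
$$\tau=\frac{3k\varepsilon}r,\qquad B=\min\Big\{L,\frac1{24\tau}\Big\},\qquad \sigma=\sqrt{24\tau B},\qquad \zeta=\sqrt{128\tau}.$$
Then $\sigma,\zeta\le1$ and $B=\Omega(\Lambda)$. Let $U_j$ be a set of $\Omega(\zeta^{-(d_j-1)})$ unit vectors in $\mathbb R^{d_j}$ at pairwise distance at least $\zeta$. Define
$$Z=\Big\{(\theta,v):\ \theta\in\big(\sigma\mathbb Z\cap[-\tfrac B2,\tfrac B2]\big)^k,\ \ \sum_j\theta_j=0,\ \ v_j\in U_j\ \forall j\Big\}.$$
The first $k-1$ coordinates of $\theta$ can be any multiples of $\sigma$ in $[-B/(2k),B/(2k)]$. Hence
$$|Z|=\Omega\big((B/\sigma)^{k-1}\zeta^{-(D-k)}\big)=\Omega(N).$$
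For $z=(\theta,v)\in Z$, nondegeneracy provides a witness $w_z\in\mathbb R_+^n$ with
$$\pi_j(w_z)=e^{\theta_j},\qquad x_j(w_z)=\bar x_j+rs_jv_j,\qquad s_j=\tfrac12(1-\theta_j/B)\in[\tfrac14,\tfrac34].$$
We add an index $o$, with $\theta=0$ and $v=0$, for the uniform weight $w_o$. The total mass of each $w_z$ lies in $[e^{-B/2},e^{B/2}]$, so its normalization lies in $\Omega_L$.

Consider combinations $\sum_{z\in Z\cup\{o\}}\lambda_zw_z$ with $\lambda\ge0$. Call $z\in Z$ *heavy* if $\lambda_z$ exceeds half the sum of all coefficients. Let $K_0$ be the cone of combinations with no heavy index. Let $K_z\supseteq K_0$ be the cone of combinations with no heavy index other than $z$. Both are polyhedral. Their normalizations $\mathcal W_0$ and $\mathcal W_z$ are polytopes in $\Omega_L$ that contain the uniform weight. Finally, set
$$F(w)=\frac1r\sum_j|x_j(w)-\bar x_j|.$$
As a function of $x$, this is $(k/r)$-Lipschitz.

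**Lemma 3.** We have $F(w_z)=k/2$ for every $z\in Z$, whereas $F\le k/2-\tau$ on $K_0\setminus\{0\}$.

**Lemma 4.** A convex set disjoint from $K_0$ meets $K_z$ for at most one $z\in Z$.

By Lemma 3, each witness changes the rate region noticeably. By Lemma 4, the witnesses must be handled one at a time.

## 5 Conclusion and Future Work

We have determined, up to factors depending on the dimension, the cost of describing the rate region of a convex set of reweightings. The result covers $f$-divergence and Wasserstein balls on the training examples, provided that no group can vanish. The exponent $(D+k-2)/2$ suggested by convex approximation is needed only when group masses can vary by a factor exponential in $1/\varepsilon$.

Our summaries depend on the statistics being measured, so they improve the auditor of [13] rather than its learner. We have not determined the best dependence on $D$. Our programs also use both $\mathcal W$ and $\mathcal W^*$, and we do not know how many non-adaptive programs are needed when only $\mathcal W$ is available.

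## A Appendix

We use Brouwer's fixed point theorem, the minimax theorem for bilinear functions on compact convex sets, and the standard sizes of nets and packings of spheres.

### A.1 Proof of Lemma 1

For $x$ in the unit ball and $v\in V_j$, we have $1\le|2v-x|\le3$. Some $v'\in V_j$ is within $\eta$ of the direction of $2v-x$, and so has inner product at least $1-\eta^2/2$ with that direction. Therefore
$$|2v-x|-\tfrac32\eta^2\le\rho_v(x)\le|2v-x|. \tag{4}$$

It suffices to treat $|e|=1$. The ray from $x^*$ in direction $e$ meets the sphere of radius 2 at a point $x^*+te$ with $t\ge1$. Choose $v\in V_j$ with $|2v-x^*-te|\le2\eta$, and put $q=2v-x^*$. Then $|q|\ge1$ and $\langle e,q\rangle\ge0$. The component $q_\perp$ orthogonal to $e$ has length at most $2\eta$, so
$$|q|-\langle e,q\rangle=\frac{|q_\perp|^2}{|q|+\langle e,q\rangle}\le4\eta^2.$$
Together with (4), this gives
$$\langle e,x^*-x\rangle=\langle e,2v-x\rangle-\langle e,q\rangle\le|2v-x|-|q|+4\eta^2\le\rho_v(x)-\rho_v(x^*)+6\eta^2.$$
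The lemma follows because $6\eta^2\le\varepsilon/2$. ∎

### A.2 Proof of Theorem 1

By (4), $0\le\rho_v\le3$ on the unit ball, so each $f$ in Algorithm 1 is admissible. There are $O(\varepsilon^{-(D-k)/2})$ tuples $(v_1,\dots,v_k)$. By Theorem 2, the total number of programs, and of pairs, is $O(N)$.

Fix $w^*\in\mathcal W_{\rm out}$ and write $x^*=x(w^*)$. Suppose that no point of $\mathcal R(\mathcal W_{\rm in})$ is within $\varepsilon$ of $x^*$. Then at every $w\in\mathcal W_{\rm in}$, at least one of the linear forms
$$\langle e,\ x_j^*\pi_j(w)-u_j(w)\rangle-\varepsilon\pi_j(w),\qquad j\in[k],\ |e|\le1,$$
is positive. By compactness and the minimax theorem, a single convex combination of these forms is positive on all of $\mathcal W_{\rm in}$. Collecting terms, we obtain $\beta_j\ge0$ and $|e_j|\le1$ with
$$\sum_j\beta_j\pi_j(w)\big(\langle e_j,x_j^*-x_j(w)\rangle-\varepsilon\big)>0\qquad\forall w\in\mathcal W_{\rm in}. \tag{5}$$

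Let $v_j$ be the vector that Lemma 1 gives for $(x_j^*,e_j)$. The weight $w^*$ satisfies all inequalities of the front computed for $(v_1,\dots,v_k)$. Hence some $w\in\mathcal W_{\rm in}$ has $\rho_{v_j}(x_j(w))\le\rho_{v_j}(x_j^*)+\varepsilon/2$ for all $j$. By Lemma 1, every term of (5) is nonpositive at this $w$, a contradiction. ∎

### A.3 Proof of Lemma 2

Fix $a\in A$. The set
$$C=\{(w,t):\ w\in\mathcal W,\ \ f_j(w)\le t_j\le\pi_j(w)\ \ \forall j\}$$
is nonempty, compact and convex. For $c=(w,t)\in C$, put $\xi_j=t_j/\pi_j(w)\in[0,1]$ and $b_j=\psi(\xi_j-a_j-\gamma)$. Define a vector $T(c)$ by
$$\langle T(c),(w',t')\rangle=\sum_j\pi_j(w)\,b_j\,\big(t_j'-\xi_j\pi_j(w')\big).$$
The map $T$ is continuous, and $\langle T(c),c\rangle=0$.

Let $\Pi_C$ be Euclidean projection onto $C$. By Brouwer's theorem, $c\mapsto\Pi_C(c-T(c))$ has a fixed point $c=(w,t)$. At this point $\langle T(c),c'-c\rangle\ge0$ for all $c'\in C$. Taking $c'=(w',f(w'))$ gives
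$$\sum_j\pi_j(w)\,b_j\,\big(f_j(w')-\xi_j\pi_j(w')\big)\ge0\qquad\forall w'\in\mathcal W. \tag{6}$$

Let $[g,g+\gamma]\subseteq[0,1]$ be a grid interval containing $\xi_j$. The point $(\xi_j,b_j)$ lies in the rectangle
$$[g,g+\gamma]\times[\psi(g-a_j-\gamma),\ \psi(g-a_j)],$$
whose corners all belong to $\Gamma(a_j)$. Round the two coordinates to the ends of their intervals, independently and without bias. This preserves the means of $\xi$, $b$ and $\xi b$. Let $m_j$ be $\pi_j(w)$ times the resulting distribution. The first two conditions in (2) then hold.

Now let $\nu\ge0$ range over all choices with $\sum_l\nu_{jl}=\pi_j(w)b_j$, which is the third condition. Let $y_\nu$ be the form defined by (3). The left side of (6) equals $\max_\nu y_\nu(w')$. By the minimax theorem, one choice of $\nu$ makes $y_\nu$ nonnegative on all of $\mathcal W$. ∎

### A.4 Proof of Theorem 2

The number of programs is $|A|\le k\,((k+5)/\gamma+1)^{k-1}$, which has the stated order.

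Fix $w^*\in\Omega_L$ with $y^a(w^*)\ge0$ for all $a$. Write $\pi_j^*=\pi_j(w^*)$ and $\xi_j^*=f_j(w^*)/\pi_j^*\in[0,1]$. Since $f_j$ is convex, it suffices to find a distribution on $A$ under which $f_j(w^a)-(\xi_j^*+\varepsilon)\pi_j(w^a)$ has nonpositive mean for every $j$. Suppose there is none. The minimax theorem then gives a nonzero $b^*\in\mathbb R_+^k$ with
$$\sum_j\pi_j^*b_j^*\big(f_j(w^a)-(\xi_j^*+\varepsilon)\pi_j(w^a)\big)>0\qquad\forall a\in A. \tag{7}$$

*Choice of offset.* Put $t_j=\ln(1+b_j^*)/M$, so that $b_j^*=\psi(t_j)$, and put $a_j^*=\xi_j^*-t_j\le1$. Inequality (7) is unaffected by positive scaling of $b^*$. As the scale grows from 0 to infinity, $\min_ja_j^*$ moves continuously from a nonnegative value to $-\infty$. Choose the scale at which it equals $-R$. Some coordinate then has $t_j\ge R$, so
$$\max_jb_j^*\ge e^{(1+L)(k+4)}-1\ge ke^{4L}. \tag{8}$$
Round each $a_j^*$ up to a multiple $a_j$ of $\gamma$. Then $a\in A$. Let $m_j$ be the masses found by the program for this $a$.

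Since $f_{jl}\le f_j$, the inequality $y^a(w^*)\ge0$ together with (2) and (3) gives
$$\sum_j\pi_j^*\sum_{\xi,b}m_j(\xi,b)\,b\,(\xi-\xi_j^*)\le0.$$
From (7) and (2) we also have
$$\sum_j\pi_j^*\sum_{\xi,b}m_j(\xi,b)\,b_j^*\,(\xi-\xi_j^*-\varepsilon)>0.$$
Subtracting the second inequality from the first yields
$$\sum_j\pi_j^*\sum_{\xi,b}m_j(\xi,b)\Big[(b-b_j^*)(\xi-\xi_j^*)+\varepsilon b_j^*\Big]<0. \tag{9}$$

*Rounding loss.* Every $(\xi,b)\in\Gamma(a_j)$ satisfies $b=\psi(t_j+\xi-\xi_j^*-\delta)$ for some $\delta\in[0,3\gamma]$. Because $\psi$ is nondecreasing, the product $(b-b_j^*)(\xi-\xi_j^*)$ is nonnegative unless $0<\xi-\xi_j^*<\delta$. In that case $1+b\ge(1+b_j^*)e^{-3M\gamma}$, and hence
$$b_j^*-b\le(1+b_j^*)\min\{1,3M\gamma\}.$$
In all cases, therefore,
$$(b-b_j^*)(\xi-\xi_j^*)\ge-(1+b_j^*)\min\{3\gamma,\,9M\gamma^2\}\ge-\tfrac\varepsilon2(1+b_j^*).$$
For the last step, $9M\gamma^2\le\varepsilon/4$ when $\Lambda=M$, and $3\gamma\le\varepsilon/2$ when $\Lambda=1/\varepsilon$.

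Each bracket in (9) is thus at least $\frac\varepsilon2(b_j^*-1)$. Both $w^*$ and $w^a$ lie in $\Omega_L$. By (8), the left side of (9) is at least
$$\frac\varepsilon2\sum_j\pi_j^*\,\pi_j(w^a)\,(b_j^*-1)\ \ge\ \frac\varepsilon2\big(e^{-2L}\cdot ke^{4L}-ke^{2L}\big)=0.$$
This contradicts (9). ∎

### A.5 Proof of Lemma 3

We have $F(w_z)=\sum_js_j=k/2$, since $\sum_j\theta_j=0$.

Let $w=\sum\lambda_zw_z\neq0$ have no heavy index. As $F$ is invariant under scaling, we may take $\lambda$ to be a probability distribution. Write $\Pr$ and $\mathbb E$ for a random index $(\theta,v)\sim\lambda$. Put
$$t_j=\theta_j-\ln\mathbb E e^{\theta_j},$$
and let $\Pr_j$ and $\mathbb E_j$ refer to the distribution with density $e^{t_j}$ relative to $\lambda$. Then
$$x_j(w)-\bar x_j=r\,\mathbb E_j[s_jv_j].$$

Let $e_j$ be a unit vector in the direction of this difference, chosen arbitrarily if the difference is zero. Let $v_j^*\in U_j$ be nearest to $e_j$. Every other $v_j\in U_j$ is at distance at least $\zeta/2$ from $e_j$, so $\langle e_j,v_j\rangle\le1-\zeta^2/8$. The same inequality holds for the index $o$, where $v_j=0$. Since $s_j\ge1/4$,
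$$\frac k2-F(w)\ \ge\ \sum_j\Big(\frac{\mathbb E_j\theta_j}{2B}+\frac{\zeta^2}{32}\Pr\nolimits_j[v_j\ne v_j^*]\Big). \tag{10}$$

We bound the two kinds of terms in turn. Because $\sum_j\mathbb E\theta_j=0$ and $\mathbb Ee^{t_j}=1$,
$$\sum_j\mathbb E_j\theta_j=\sum_j\mathbb E\big[(e^{t_j}-1)\,t_j\big].$$
The integrand is nonnegative. Let $\theta_j^*$ be a multiple of $\sigma$ nearest to $\ln\mathbb Ee^{\theta_j}$. If $\theta_j\ne\theta_j^*$, then $|t_j|\ge\sigma/2$, and $\sigma\le1$ gives
$$(e^{t_j}-1)\,t_j\ge(1-e^{-\sigma/2})\,\sigma/2\ge\sigma^2/6.$$
If $\theta_j=\theta_j^*$, then $e^{t_j}\ge e^{-1/2}\ge1/2$. Hence
$$\Pr\nolimits_j[v_j\ne v_j^*]\ge\tfrac12\Pr[\theta_j=\theta_j^*,\ v_j\ne v_j^*].$$

Substitute both bounds into (10), and use $\sigma^2/(12B)=\zeta^2/64=2\tau$. We obtain
$$\frac k2-F(w)\ \ge\ 2\tau\sum_j\Pr\big[(\theta_j,v_j)\ne(\theta_j^*,v_j^*)\big]\ \ge\ 2\tau\Pr\big[(\theta,v)\ne(\theta^*,v^*)\big].$$
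The pair $(\theta^*,v^*)$ is not $o$, and no index in $Z$ is heavy. The last probability is therefore at least $1/2$. ∎

### A.6 Proof of Lemma 4

Suppose the set contains $w\in K_z$ and $w'\in K_{z'}$ with $z\ne z'$. Neither point is in $K_0$. So $z$ is heavy in a representation of $w$, and $z'$ is heavy in a representation of $w'$. In the latter, $z$ has less than half the total coefficient.

Interpolate between the two representations. At some point $z$ has exactly half the total, and then no index is heavy. The segment from $w$ to $w'$ therefore meets $K_0$, a contradiction. ∎

### A.7 Proof of Theorem 3

First let $L\ge1$. Moving the statistics by $\varepsilon$ changes $F$ by at most $k\varepsilon/r=\tau/3$.

*Vertices.* Let $\mathcal W$ consist of all normalized nonnegative combinations of $w_o$ and the $w_z$. Suppose $\mathcal W'\subseteq\mathcal W$ has fewer than $|Z|$ vertices, and fix a representation of each. A representation has at most one heavy index, so some $z$ is heavy in none of them. Every $w\in\mathcal W'$ then has a representation in which $z$ is not heavy.

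Suppose such a $w$ has $\|x(w)-x(w_z)\|\le\varepsilon$. Add a nonnegative multiple of $w_z$ so that $z$ has exactly half the total coefficient. The resulting vector $\tilde w$ lies in $K_0$. Each $x_j(\tilde w)$ is on the segment between $x_j(w)$ and $x_j(w_z)$, so $F(\tilde w)\ge k/2-\tau/3$. This contradicts Lemma 3.

*Inequalities.* Take $\mathcal W=\mathcal W_0$. Using $\sum_iw_i=1$, write each inequality as $y(w)\ge0$ with $y\in\mathcal W_0^*$. The set $\{y<0\}$ is convex and disjoint from $K_0$, so by Lemma 4 it contains at most one $w_z$. With fewer than $|Z|$ inequalities, some normalized $w_z$ remains in $\mathcal W'$. By Lemma 3, its statistics are at distance at least $3\varepsilon$ from $\mathcal R(\mathcal W_0)$.

*Programs.* By (1), an $\varepsilon$-summary determines $\max_{\mathcal W}F$ within $\tau/3$. By Lemma 3, it therefore distinguishes $\mathcal W_0$ from every $\mathcal W_z$. We claim that a valid answer to a program over $\mathcal W_0$ is also valid over $\mathcal W_z$ for all but two values of $z$.

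Suppose the answer is a minimizer $(w,y,m)$ with value $c$. Let $Q$ be the set of $w'$ for which there are $y'\in\mathcal W_0^*$ and $m'$ such that $(w',y',m')$ lies in the algorithm's chosen set and has value below $c$. The set $Q$ is convex and disjoint from $K_0$. The same is true of $\{w':y(w')<0\}$. By Lemma 4, the cone $K_z$ misses both sets for all but two $z$.

For these $z$, the answer is feasible over $\mathcal W_z$, since $K_0\subseteq K_z$ and $y\in\mathcal W_z^*$. It is optimal, since $\mathcal W_z^*\subseteq\mathcal W_0^*$ and $K_z$ misses $Q$. If the answer is "infeasible", the same argument applies with the condition on the value removed from $Q$. This proves the claim.

Fix a rule for answering programs over $\mathcal W_0$, and use the same answers over $\mathcal W_z$ whenever they are valid. Consider an algorithm that uses at most $T$ programs. For each outcome of its coins, its runs on $\mathcal W_0$ and $\mathcal W_z$ coincide for all but $2T$ values of $z$. Averaging over $z$, success probability $2/3$ requires $2T/|Z|\ge1/3$. Hence $T\ge|Z|/6=\Omega(N)$.

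*The case $L<1$.* Here $N=\Theta(\varepsilon^{-(D-1)/2})$, and we keep every $\pi_j=1$. Let $Z$ be a $\zeta$-separated set of $\Omega(\zeta^{-(D-1)})$ unit vectors $v\in\mathbb R^D$. Choose $w_v$ with $x(w_v)=\bar x+rv/2$, and set $F(w)=|x(w)-\bar x|/r$, which is again $(k/r)$-Lipschitz. This is the one-group construction in dimension $D$, with $\theta=0$. Lemma 3 holds with $1/2$ in place of $k/2$, and the three arguments above are unchanged.

*DP and EO.* Let $L\ge1$. Here $d_j=1$, so each $U_j$ may be a single sign. In each pair of groups being compared, give $+1$ to the group with the larger training rate and $-1$ to the other, breaking ties arbitrarily. On $\mathcal W_0$ and on every $\mathcal W_z$, the DP gap then equals its training value plus $rF$. Likewise, the EO gap equals its training value plus $rF/2$. An estimate of the largest gap within $\varepsilon$ determines $\max F$ within $2\varepsilon/r\le\tau/3$, and the argument for programs applies. ∎
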